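\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\rj}{\mathrm{j}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\fp}{\operatorname{fp}\!\int}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Res}{Res}

\begin{document}

\title{Frequency truncated integrals of arbitrary matrix pencils\\ and the least size of the matrix logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Frequency truncated system norms lead to the integral of $(\e^{\rj\theta}E-A)^{-1}$ over an arc. Shekhawat expressed it as a limit involving matrix logarithms, for real regular pencils with no eigenvalue on the arc. This paper gives a limit-free expression for every complex pencil, singular or rectangular, and every finite union of arcs. Here the inverse is the Moore--Penrose inverse, and a divergent integral is read as its finite part. The expression has one matrix logarithm, regularized where necessary, of size $n+1$ for a regular $n\times n$ pencil and $2r+1$ for any pencil of normal rank $r$. For real data and one interval in $(-\pi,\pi)$ on which the rank does not drop, the paper also finds the least possible size among all local formulas built from nondegenerate algebraic operations and nested matrix exponentials and logarithms. In the worst case it is $n+1$ for the integral and $2n$ for the norm of a regular system. For pencils of normal rank $r$ with at least $r+2$ columns it is $2r$ and $4r$.
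\end{abstract}

\section{Introduction}

For a discrete-time system with transfer function $G$ and a set of frequencies $\Omega$, the frequency truncated norm is given by
\begin{equation}\label{norm}
\|G\|_\Omega^2:=\frac1{2\pi}\tr\int_\Omega G(\e^{\rj\theta})^*G(\e^{\rj\theta})\,d\theta .
\end{equation}
It measures the error of optimal multirate filters \cite{tsat} and serves as a cost in frequency limited model reduction \cite{gaw,peter}. For a descriptor system, both \eqref{norm} and the frequency limited Gramians reduce to integrals of the form
\begin{equation}\label{des}
\int_\Omega C(\e^{\rj\theta}E-A)^{-1}B\,d\theta .
\end{equation}

In continuous time, expressions with a matrix logarithm are given in \cite{gaw,ms,peter}, and one with poles and residues in \cite{vui}. For stable systems, several bands are merged into one logarithm in \cite{bks}. The closest work is that of Shekhawat \cite{shek}. Its main theorem assumes that $E,A$ are real $n\times n$ matrices, that $\alpha E+\beta A$ is invertible for some $\alpha,\beta$, and that no eigenvalue lies on the arc $[\theta_1,\theta_2]\subset(-\pi,\pi)$. It states that
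\begin{equation}\label{old}
\int_{\theta_1}^{\theta_2}(\e^{\rj\theta}E-A)^{-1}d\theta
=\lim_{\epsilon\to0}\frac1\rj A_\epsilon^{-1}
\Big(\log(\Gamma_2\Gamma_1^{-1})-\log\Big(\frac{t_2-\rj}{t_1-\rj}\Big)I\Big),
\end{equation}
where $t_i=\tan(\theta_i/2)$, $A_\epsilon=A+\alpha\epsilon I$, $E_\epsilon=E-\beta\epsilon I$ and $\Gamma_i=t_i(E_\epsilon+A_\epsilon)-\rj(E_\epsilon-A_\epsilon)$. The same paper trades the limit for a second matrix function, $\psi_1(x)=(\e^x-1)/x$, and obtains \eqref{norm} from a logarithm of size $2n$.

This paper improves \eqref{old} in two ways. First, the limit and all the assumptions are removed (Theorems~\ref{thm:wp} and~\ref{thm:gen}). The pencil may be complex, singular or rectangular, with the Moore--Penrose inverse in place of the inverse. The set $\Omega$ may consist of several arcs. Eigenvalues may lie in $\Omega$, even at its end points. The expression gives the integral whenever it converges and its Hadamard finite part otherwise. It contains one matrix function, which is a principal logarithm apart from an explicit regularization at points of $\Omega$.

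Second, the size of this logarithm is compared with that of every formula made of nondegenerate algebraic operations and any number of nested matrix exponentials and logarithms (Theorem~\ref{thm:size}). This is done for real data and one interval in $(-\pi,\pi)$ on which the rank does not drop. The least size for the left side of \eqref{old} is found at each pencil. Its maximum is $n+1$, so no such formula with $n\times n$ logarithms can replace the limit in \eqref{old} at all pencils. The size $2n$ in \cite{shek} for the norm turns out to be optimal. The worst-case sizes are also found for the truncated $L^{2q}$ norms, and for pencils of normal rank $r$ with at least $r+2$ columns.

Several tools are borrowed. The half-angle substitution is used as in \cite{shek}. Reading an integral from a function of a block triangular matrix is a device of Van Loan \cite{vl}, see also \cite{higham}. The Moore--Penrose inverse is handled by Decell's identity \cite{decell}, which was applied to polynomial matrices in \cite{kar}. The lower bounds combine Ax's argument with differential forms \cite{ax} and a $\QQ$-linear functional, as in Dehn's invariant of polyhedra. Their nearest predecessor is scalar: Jones, Kirby, Le Gal and Servi \cite{jkls} showed that $\psi_1$ cannot be obtained near $0$ from the scalar exponential by composition, implicit functions and related operations.

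Section~\ref{sec:wp} treats systems whose output is determined by the input, and Section~\ref{sec:gen} treats arbitrary pencils. Section~\ref{sec:comp} determines the least sizes. Section~\ref{sec:ct} gives the continuous-time expressions. Three auxiliary results are proved in the appendix.

\emph{Notation:} $\rj=\sqrt{-1}$, $e_i$ is the $i$th unit vector, and $M^\dagger$ is the Moore--Penrose inverse. For a matrix polynomial $U$, the polynomial $U^*$ has the adjoint coefficients. A matrix function $f(M)$ is defined by the derivatives of $f$ at the eigenvalues of $M$ \cite[Chapter 1]{higham}, and $L_f(M,\cdot)$ is its Fr\'echet derivative. Unless stated otherwise, $\log$ is the principal logarithm.

Throughout, $E,A\in\CC^{m\times n}$, the normal rank $r:=\max_z\rank(zE-A)$ is positive, and
\[
G(z):=C(zE-A)^\dagger B,\qquad |z|=1 .
\]
A \emph{band} $\Omega$ is a finite union of disjoint closed arcs of positive length, other than the whole circle. It is identified with its set of angles. (The whole circle is covered by adding the results for two complementary arcs.)

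Let $F$ be rational in $\e^{\rj\theta}$, and fix a finite subset of $\Omega$ containing its poles in $\Omega$. If all angles within $\epsilon$ of this subset are removed from $\Omega$, the integral of $F$ has the form
\[
F_0+F_1\ln\epsilon+\textstyle\sum_{i\ge1}F_{-i}\epsilon^{-i}+o(1),
\]
with a finite sum. The \emph{finite part} is $\fp_\Omega F\,d\theta:=F_0$. It does not depend on the subset, and it equals the integral or the principal value when these exist. After a change of variable, the cut-offs are still measured in $\theta$. By Section~\ref{sec:gen}, $G$ agrees with a rational function off a finite set. So we can define
\[
\cI:=\fp_\Omega G\,d\theta,\qquad \cJ_q:=\fp_\Omega (G^*G)^q\,d\theta\quad(q=1,2,\dots).
\]
If that rational function has no pole in $\Omega$, then $\|G\|_\Omega^2=\tr\cJ_1/2\pi$. Otherwise the norm is infinite.

\section{Well-posed case}\label{sec:wp}

Call the system \emph{well-posed} if $\ran B\subset\ran(zE-A)$ and $\ker(zE-A)\subset\ker C$ for all but finitely many $z$ on the unit circle. Then $(zE-A)x=Bu$ is solvable for each $u$, and every solution gives the output $Cx=G(z)u$. A system with a regular pencil is always well-posed.

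Choose $z_0=\e^{\rj\theta_0}$ with $-z_0\notin\Omega$ and $\rank(z_0E-A)=r$. This is possible because the rank drops at finitely many points only. Put
\[
W:=z_0E-A,\qquad V:=-\rj(z_0E+A),\qquad H(t):=C(W-tV)^\dagger B .
\]
The substitution $\theta=\theta_0+2\arctan t$ maps a union $T=\bigcup_l[a_l,b_l]$ of disjoint compact intervals onto $\Omega$. Since $\e^{\rj\theta}=z_0(1+\rj t)/(1-\rj t)$,
\begin{equation}\label{sub}
\e^{\rj\theta}E-A=\frac{W-tV}{1-\rj t},\qquad
G\,d\theta=\frac{2H\,dt}{1+\rj t},\qquad
(G^*G)^q\,d\theta=2(1+t^2)^{q-1}(H^*H)^q\,dt .
\end{equation}

The band enters through one scalar function $\ell$. Let
\[
\rho(x):=\prod_l\frac{1-a_lx}{1-b_lx},
\]
and call $\lambda$ \emph{critical} if $\lambda\ne0$ and $1/\lambda\in T$. Near a point which is not critical, put $\ell:=\log\rho$. Near a critical $\lambda$, let $\ell$ be the analytic function which for real $x\neq\lambda$ is given by
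\begin{equation}\label{germ}
\ell(x)=\ln|\rho(x)|-\sigma\ln|2\arctan x-2\arctan\lambda| .
\end{equation}
Here $\sigma=1$ if $1/\lambda$ is some $a_l$, $\sigma=-1$ if it is some $b_l$, and $\sigma=0$ otherwise. These local definitions give $\ell(M)$ for every square matrix $M$, and $\ell(M)=\log\rho(M)$ if no eigenvalue of $M$ is critical. Theorem~\ref{thm:fp} in the appendix shows that $\ell$ is well defined and that
\begin{equation}\label{key}
\fp_T M(I-tM)^{-1}dt=\ell(M).
\end{equation}

\begin{theorem}\label{thm:wp}
Let the system be well-posed and let $\Omega$ be any band. With $Z:=W^\dagger V$ and $B_0:=W^\dagger B$,
\begin{align}
\cI&=2\begin{bmatrix}C&0\end{bmatrix}
\ell\left(\begin{bmatrix}Z&B_0\\0&-\rj I\end{bmatrix}\right)\begin{bmatrix}0\\I\end{bmatrix},\label{wp1}\\
\cJ_1&=2\begin{bmatrix}B_0^*&0\end{bmatrix}
\ell\left(\begin{bmatrix}Z^*&C^*C\\0&Z\end{bmatrix}\right)\begin{bmatrix}0\\B_0\end{bmatrix}.\label{wp2}
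\end{align}
\end{theorem}

\begin{proof}
We first show that, for all but finitely many real $t$,
\begin{equation}\label{real}
H(t)=C(I-tZ)^{-1}B_0 .
\end{equation}
Take $t$ such that $I-tZ$ is invertible and $P:=W-tV$ satisfies $\ran B\subset\ran P$ and $\ker P\subset\ker C$. For an input $u$ let $x=(I-tZ)^{-1}B_0u$. Then $x=W^\dagger(Bu+tVx)$, so $W^\dagger Wx=x$ and $W^\dagger(Px-Bu)=0$.

On the $r$-dimensional space $\ran W^\dagger$, the map $W^\dagger P$ agrees with $I-tZ$. Hence $\rank W^\dagger P\ge r\ge\rank P$, which means that $W^\dagger$ is injective on $\ran P$. As $Px-Bu\in\ran P$, we get $Px=Bu$. Thus $x-P^\dagger Bu\in\ker P\subset\ker C$, and \eqref{real} follows.

For $M=\left[\begin{smallmatrix}X&Q\\0&Y\end{smallmatrix}\right]$, the upper right block of $M(I-tM)^{-1}=t^{-1}((I-tM)^{-1}-I)$ is $(I-tX)^{-1}Q(I-tY)^{-1}$. Both expressions now follow from \eqref{sub}, \eqref{key} and \eqref{real}.
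\end{proof}

To compare with \eqref{old}, make its assumptions, take $B=C=I$ and $z_0=1$, and suppose that $A$ and $W$ are invertible. Then $Z+\rj I=-2\rj W^{-1}A$, and \eqref{wp1} becomes $\rj A^{-1}(\ell(VW^{-1})-\ell(-\rj)I)$. This is \eqref{old} at $\epsilon=0$. The bordering in \eqref{wp1} avoids the division by $A$.

For an example with a pole at an end point, take $G(z)=1/(z-\rj)$, $\Omega=[0,\pi/2]$ and $z_0=1$. Then $Z=1$, $\rho(x)=1/(1-x)$ and $\ell(1)=0$. So \eqref{wp1} gives $\cI=\ell(1)-\ell(-\rj)=\frac12\ln2+\rj\frac\pi4$. Direct integration of $G=\frac\rj2-\frac12\cot(\frac\theta2-\frac\pi4)$ gives the same finite part.

\section{General case}\label{sec:gen}

Without well-posedness, $G$ describes the least squares solution of least norm, and \eqref{real} can fail. The poles of $G$ need not be eigenvalues. For instance, the pencil $[\,z-1\ \ 1\,]$ has rank one at every $z$, but the second entry of its Moore--Penrose inverse is $1/(3-2\cos\theta)$, which has two poles. This doubling is the most that can happen.

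For real $t$ let $P=W-tV$, and define $p_i(t)$ by $\det(xI+PP^*)=\sum_ip_i(t)x^{m-i}$. Each $p_i$ is a real polynomial of degree at most $2i$. Moreover $p_r(t)\ne0$ exactly when $\rank P=r$, which holds at $t=0$. Put
\begin{equation}\label{dec}
k:=2r,\qquad d:=\frac{p_r}{p_r(0)},\qquad
U:=\frac1{p_r(0)}\,CP^*\sum_{i=0}^{r-1}(-1)^ip_{r-1-i}\,(PP^*)^iB .
\end{equation}
For a well-posed system one may use instead
\begin{equation}\label{cra}
k:=r,\qquad d:=\det(I-tZ),\qquad U:=d\,C(I-tZ)^{-1}B_0 .
\end{equation}

Let $\delta=1+\delta_1t+\dots+\delta_Nt^N$, where the leading coefficients may vanish. Let $\Lambda_N(\delta)$ be the $N\times N$ matrix with first row $(-\delta_1,\dots,-\delta_N)$, ones on the subdiagonal and zeros elsewhere. For a matrix polynomial $F=\sum_{i=0}^{N-2}F_it^i$ define
\[
\langle F,\delta\rangle_N:=\sum_{i=0}^{N-2}\big(e_{i+2}^T\,\ell(\Lambda_N(\delta))\,e_1\big)F_i .
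\]
This needs one evaluation of $\ell$ at an $N\times N$ matrix, whatever the numbers of inputs, outputs and arcs.

\begin{theorem}\label{thm:gen}
Let $E,A,B,C$ be any complex matrices of compatible sizes and let $\Omega$ be any band. Define $k,d,U$ by \eqref{dec}, or by \eqref{cra} if the system is well-posed. Then, for every $q\ge1$,
\begin{align}
\cI&=2\,\big\langle U,\ (1+\rj t)d\big\rangle_{k+1},\label{gen1}\\
\cJ_q&=2\,\big\langle(1+t^2)^{q-1}(U^*U)^q,\ (d^*d)^q\big\rangle_{2qk}.\label{gen2}
\end{align}
The function $\ell$ reduces to $\log\rho$ here if $d$ has no zero in $T$. For \eqref{dec}, and for \eqref{cra} with a regular pencil, this holds whenever $\rank(zE-A)=r$ throughout $\Omega$.
\end{theorem}

\begin{proof}
We claim that $d$ and $U$ are polynomials with $d(0)=1$, $\deg d\le k$ and $\deg U\le k-1$, and that $H=U/d$ for all but finitely many real $t$.

For \eqref{cra}, note that $\ran Z$ and $\ran B_0$ lie in the $r$-dimensional space $\ran W^\dagger$. The claim follows from \eqref{real} and Cramer's rule on that space.

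For \eqref{dec}, the degree bounds follow from $\deg p_i\le2i$. Let $\rank P=r$, and let $S$ be the restriction of $PP^*$ to $\ran P$. The Cayley--Hamilton theorem gives
\[
p_rS^{-1}=\sum_{i=0}^{r-1}(-1)^ip_{r-1-i}S^i .
\]
Now $P^\dagger=P^*S^{-1}$ on $\ran P$, while both $P^\dagger$ and $P^*(PP^*)^i$ vanish on its orthogonal complement. Hence $H=U/d$, which is Decell's identity.

Next let $\Lambda=\Lambda_N(\delta)$. Direct multiplication shows that $(I-t\Lambda)^{-1}e_1=(1,t,\dots,t^{N-1})^T/\delta$. Therefore $e_{i+2}^T\Lambda(I-t\Lambda)^{-1}e_1=t^i/\delta$ for $0\le i\le N-2$, and \eqref{key} gives
\[
\fp_T\frac F\delta\,dt=\langle F,\delta\rangle_N\qquad\text{if }\deg F\le N-2 .
\]
Apply this to \eqref{sub}. The numerators have degrees at most $k-1$ and $2(q-1)+2q(k-1)=2qk-2$, as required. The last assertions hold because $\det(I-t\Lambda)=\delta(t)$, so critical eigenvalues of $\Lambda$ correspond to zeros of $\delta$ in $T$.
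\end{proof}

Polynomial coefficients can be avoided at the cost of a larger matrix.

\begin{corollary}
For any system, $\cI$ and $\cJ_1$ are given by Theorem~\ref{thm:wp} applied to
\[
z\hat E-\hat A=\begin{bmatrix}zE-A&I&0\\0&E^*-zA^*&0\\I&0&zA^*-E^*\end{bmatrix},\qquad
\hat B=\begin{bmatrix}B\\0\\0\end{bmatrix},\qquad
\hat C=\begin{bmatrix}C&0&0\end{bmatrix}.
\]
\end{corollary}

\begin{proof}
Let $|z|=1$ and $P=zE-A$, so that $E^*-zA^*=zP^*$. The equations for the state $(x,v,y)$ read $Px+v=Bu$, $P^*v=0$ and $x=zP^*y$. They are solvable for every $u$, and they force $x=P^\dagger Bu$. So the enlarged system is well-posed and has the transfer function $G$.
\end{proof}

\section{Computation}\label{sec:comp}

In the absence of critical eigenvalues, the logarithm is the only step of \eqref{gen1} and \eqref{gen2} which is not rational in the data. This section asks whether smaller logarithms could do the same work. Division has to be restricted for this question to be meaningful. Indeed, scalar logarithms suffice when the poles are distinct, but the resulting expression becomes $0/0$ when poles meet.

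The band is now a fixed interval $\Omega=[\theta_1,\theta_2]\subset(-\pi,\pi)$. The data are real, and their entries form a vector $\xi$.

\begin{definition}\label{def}
Let $N\ge1$. A \emph{formula of size $N$ at $\xi_0$} is a finite list of complex-valued analytic functions of $\xi$ near $\xi_0$. It starts with the coordinates of $\xi$ and grows by the following steps, in which $v$ denotes the list so far.
\begin{enumerate}
\item[(i)] Append an analytic solution $w=(w_1,\dots,w_p)$ of $p$ polynomial equations $F(v,w)=0$ with complex coefficients, where $\partial F/\partial w$ is invertible at $\xi_0$.
\item[(ii)] Append the entries of $\exp M$ or $\log M$, where $M$ is a square matrix of size at most $N$ with entries in $v$. Here $\log$ may be any holomorphic right inverse of $\exp$ near $M(\xi_0)$.
\item[(iii)] Append the complex conjugate of a member of $v$.
\end{enumerate}
The formula \emph{computes} a quantity on a class of data if the entries of that quantity agree with members of the list for all data in the class near $\xi_0$.
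\end{definition}

Step (i) includes constants, sums, products, division by nonzero numbers and simple eigenvalues. It also includes nonsingular linear, Lyapunov and Riccati equations of any size. The number of steps is unrestricted, and a different formula may be used at each $\xi_0$. The \emph{worst-case size} of a quantity on a class is the least $N$ such that a formula of size $N$ computes it at every point of the class.

\begin{theorem}\label{thm:size}
Let $\Omega=[\theta_1,\theta_2]\subset(-\pi,\pi)$ and $q\ge1$, and let all data be real.
\begin{enumerate}
\item[(a)] Consider a regular $n\times n$ pencil with no eigenvalue in $\Omega$. Let $\nu_\lambda\ge0$ be the algebraic multiplicity of $\lambda\in\CC\cup\{\infty\}$ as its eigenvalue. The least size of a formula at this pencil for $\int_\Omega(\e^{\rj\theta}E-A)^{-1}d\theta$ is
\[
\max\big\{\nu_0+1,\ \max_\lambda\nu_\lambda\big\}.
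\]
\item[(b)] On systems with a regular $n\times n$ pencil and no eigenvalue in $\Omega$, the worst-case size is $n+1$ for $\cI$ and $2qn$ for $\tr\cJ_q$.
\item[(c)] Let $m\ge r$ and $n\ge r+2$. On systems with an $m\times n$ pencil of normal rank $r$ and of rank $r$ throughout $\Omega$, the worst-case size is $2r$ for $\cI$ and $4qr$ for $\tr\cJ_q$.
\end{enumerate}
\end{theorem}

For the lower bounds, several poles are made to meet as a parameter $s$ tends to $0$. A suitable derivation turns the integral into a residue, which grows like a power of $1/s$. The same derivation turns any formula of size $N$ into a function that is $O(s^{1-N})$.

\begin{proof}
\emph{Upper bounds.} Let $z_0$ be the midpoint of the arc. On these classes, Theorem~\ref{thm:gen} gives formulas of sizes $n+1$ and $2qn$ in (b), and of sizes $2r+1$ and $4qr$ in (c).

A matrix $M(\xi)$ can be block diagonalized near $\xi_0$ by steps (i), with one block for each distinct eigenvalue of $M(\xi_0)$. To see this, first make $M(\xi_0)$ block diagonal by a constant similarity. Then solve $MS=S\Delta$ for a block diagonal $\Delta$ and a matrix $S$ with identity diagonal blocks. The Jacobian at $S=I$ is invertible, because the blocks have disjoint spectra. Thus $\ell(M)$ needs no logarithm larger than the greatest algebraic multiplicity in $M(\xi_0)$.

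For (a), apply this to \eqref{wp1}, one column at a time. The eigenvalues of $Z$ are the images of those of the pencil under $\lambda\mapsto-\rj(z_0+\lambda)/(z_0-\lambda)$. The border adds $-\rj$, which is the image of $0$. For $\cI$ in (c), the matrix in \eqref{gen1} has as eigenvalues $-\rj$ and the $2r$ zeros of the real polynomial $x^{2r}d(1/x)$. These cannot all be equal, so size $2r$ suffices.

\emph{Preparation for the lower bounds.} Suppose a formula of size $N$ is given. Steps (iii) can be eliminated by carrying out the conjugate of every step along with it. The list then extends holomorphically to a complex neighbourhood of $\xi_0$, in which all steps remain nondegenerate. We restrict it to a complex line with parameter $s$, whose point $s=0$ lies in this neighbourhood.

Put $z_i=\e^{\rj\theta_i}$ and
\[
h(\lambda):=\int_\Omega\frac{dz}{z-\lambda},\qquad\text{so that}\qquad \e^{h(\lambda)}=\frac{z_2-\lambda}{z_1-\lambda}.
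\]
The function $h$ is holomorphic and locally injective on the Riemann sphere minus the arc. Fix $\mu$ in that set and an integer $\nu\ge1$. Take real numbers $c_1>\dots>c_\nu>0$ which are linearly independent over $\QQ$. Let $J_s$ be the upper bidiagonal matrix with diagonal $c_1s,\dots,c_\nu s$ and ones on the superdiagonal. Put $\lambda_i=\mu+c_is$, or $\lambda_i=1/(c_is)$ if $\mu=\infty$.

The coefficient of $s$ in $h(\lambda_i)$ is $\gamma c_i$, with $\gamma\ne0$ independent of $i$. If $\mu=-1$, the coefficient of $s$ in $h(1/\lambda_i)$ is $-\gamma c_i$. Choose a $\QQ$-linear map $\varphi:\CC\to\CC$ with $\varphi(\gamma c_1)=1$ and $\varphi(\gamma c_i)=0$ for $i>1$. The exponentials of these values of $h$ lie in $\CC(s)$. So Theorem~\ref{thm:growth} in the appendix provides a derivation $\cD$ which vanishes on $\CC(s)$ and satisfies
\[
\cD h(\lambda_1)=1,\qquad \cD h(\lambda_i)=0\ \ (i>1),\qquad
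\cD h(1/\lambda_i)=-\cD h(\lambda_i)\ \ \text{if }\mu=-1,
\]
together with
\begin{equation}\label{gr}
\cD v=O(s^{1-N})\quad\text{as }s\downarrow0,\text{ for every member $v$ of the list.}
\end{equation}
Let $R$ be rational in $z$ over $\CC(s)$, with its finite poles among the points just listed and $0$. By partial fractions, $\int_\Omega R\,dz-\sum_\lambda h(\lambda)\Res_\lambda R$ lies in $\CC(s)$. The residues also lie in $\CC(s)$, and $h(0)$ is constant. Hence
\begin{equation}\label{res}
\cD\int_\Omega R\,dz=\sum_{\lambda\neq0}\cD h(\lambda)\,\Res_\lambda R .
\end{equation}

\emph{Lower bound in (a).} The integral is holomorphic in $(E,A)$, so the formula remains correct for nearby complex pencils. Let $\mu$ be an eigenvalue and $\nu=\nu_\mu$. In the Weierstrass form, the part belonging to $\mu$ is $(z-\mu)I-J$, or $zJ-I$ if $\mu=\infty$, with $J$ a nilpotent Jordan matrix. Replace the zeros on the superdiagonal of $J$ by a small nonzero number. This stays in the neighbourhood, and a diagonal similarity then turns $J$ into $J_0$. Take the line obtained by replacing $J_0$ with $J_s$.

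The upper right entry $g$ of the inverse of this block is a constant linear combination of the entries of $(zE-A)^{-1}$. So $\int_\Omega g\,dz/z=\rj\int_\Omega g\,d\theta$ can be appended to the list. Explicitly,
\[
g=\frac1{\prod_i(z-\lambda_i)}\quad(\mu\ne\infty),\qquad
g=\frac{-z^{\nu-1}}{\prod_i(1-c_isz)}\quad(\mu=\infty).
\]
By \eqref{res}, $\cD\int_\Omega g\,dz/z=\Res_{\lambda_1}(g/z)$. This residue has exact order $s^{-\nu}$ if $\mu=0$, and exact order $s^{1-\nu}$ otherwise. Now \eqref{gr} gives $N\ge\nu+1$ and $N\ge\nu$, respectively. The case $\mu=0$, $\nu=n$ also gives the lower bound for $\cI$ in (b).

\emph{The remaining lower bounds.} Take $\mu=-1$, which is not on the arc, and $A_s=J_s-I$. The vector $u(z)=(zI-A_s)^{-1}e_\nu$ has entries $u_i(z)=\prod_{l\ge i}(z-\lambda_l)^{-1}$. Let $g$ be either of
\[
g_1(z):=u_1(1/z)\,u_1(z),\qquad g_2(z):=u(1/z)^Tu(z).
\]
We claim that, for any integer $p\ge1$,
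\begin{equation}\label{claim}
\text{if $\textstyle\int_\Omega g^p\,dz/z$ is in the list, then }N\ge2p\nu .
\end{equation}
The form $g^p\,dz/z$ changes sign under $z\mapsto1/z$, so its residues at $\lambda_1$ and $1/\lambda_1$ are opposite. By \eqref{res}, $\cD$ maps the integral to $2\Res_{\lambda_1}(g^p/z)$. For both choices of $g$,
\[
s^{2\nu}g(-1+s\zeta)\to(-1)^\nu\prod_i(\zeta^2-c_i^2)^{-1}\qquad(s\to0),
\]
uniformly on a small circle around $\zeta=c_1$. Therefore
\[
\Res_{\lambda_1}(g^p/z)=s^{1-2p\nu}\Big(\pm\Res_{\zeta=c_1}\prod_i(\zeta^2-c_i^2)^{-p}+o(1)\Big).
\]
Up to a factorial, the last residue is the $(p-1)$th derivative at $c_1$ of a nonempty product of factors $(\zeta-c)^{-p}$ with $c<c_1$. Every term in the Leibniz expansion has the sign $(-1)^{p-1}$, so the residue is nonzero. With \eqref{gr}, this proves \eqref{claim}.

For (b), take $\nu=n$, the pencil $zI-A_s$, $B=e_n$ and $C=e_1^T$. Then $|G|^2=g_1$ for real $s$, and \eqref{claim} with $p=q$ gives $N\ge2qn$.

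For (c), take $\nu=r$, the pencil $[\,zI-A_s\ \ \alpha e_r\ \ \beta e_r\,]$, $B=e_r$ and $C=e_{r+1}^T$, padded with zeros to the required dimensions. For small real $(s,\alpha,\beta)$ these data are in the class, and
\[
G(z)=\alpha\,e_r^T\big((zI-A_s)(z^{-1}I-A_s^T)+(\alpha^2+\beta^2)e_re_r^T\big)^{-1}e_r,
\qquad \overline{G(z)}=G(1/z).
\]
With this expression, the integrals of $G(z)$ and of $(G(1/z)G(z))^q$ over $\Omega$ are holomorphic in $(s,\alpha,\beta)$ near $0\in\CC^3$. A formula at the point $s=\alpha=\beta=0$ thus computes them for small complex parameters too. Fix a small $\alpha\ne0$ and put $\beta=\rj\alpha$. Then $G(z)=G(1/z)=\alpha g_2(z)$. So \eqref{claim} gives $N\ge2r$ for $\cI$, with $p=1$, and $N\ge4qr$ for $\tr\cJ_q$, with $p=2q$.
\end{proof}

Thus the single expressions of Theorem~\ref{thm:gen} have the least possible size in three of the four cases in (b) and (c), and exceed it by one in the fourth. There is no conflict with the limit-free expression in \cite{shek}, which uses $\psi_1(Y)$ for an $n\times n$ matrix $Y$. That function is not a step of Definition~\ref{def}, and each of its columns is part of an exponential of size $n+1$.

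\section{A note on continuous-time systems}\label{sec:ct}

Let $G(\rj\omega)=C(\rj\omega E-A)^\dagger B$, and let $\Omega$ be a finite union of disjoint compact real intervals of positive length. Choose a real $\omega_0$ such that $W:=\rj\omega_0E-A$ has rank $r$. Put $V:=-\rj E$ and $T:=\Omega-\omega_0$. Well-posedness now refers to the imaginary axis, and cut-offs are measured in $\omega$. In \eqref{germ}, replace $2\arctan x-2\arctan\lambda$ by $1/\lambda-1/x$.

\begin{theorem}
With these changes, every system satisfies
\[
\fp_\Omega G\,d\omega=\langle U,d\rangle_{k+1},\qquad
\fp_\Omega(G^*G)^q\,d\omega=\big\langle(U^*U)^q,(d^*d)^q\big\rangle_{2qk}.
\]
For a well-posed system, \eqref{wp1} and \eqref{wp2} hold without the factor $2$ and with $0$ in place of $-\rj I$.
\end{theorem}

\begin{proof}
For $\omega=\omega_0+t$ we have $\rj\omega E-A=W-tV$, $G=H$ and $d\omega=dt$. These relations replace \eqref{sub}. In the proof of Theorem~\ref{thm:fp}, the splitting \eqref{split} follows from $1-(1/\lambda\pm\epsilon)x=-x(1/\lambda-1/x\pm\epsilon)$. The proofs of Theorems~\ref{thm:wp} and~\ref{thm:gen} are otherwise unchanged.
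\end{proof}

\section{Conclusions}

One matrix logarithm, regularized where necessary, gives the integral over any band of the Moore--Penrose inverse of any pencil, or its finite part if it diverges. The same holds for the integrals defining the truncated norms of even order. For real data on one interval without rank drop, the least size in the sense of Definition~\ref{def} has been found for regular pencils and for pencils with at least $r+2$ columns. It remains open whether a single formula of size $2r$ gives $\cI$ on the whole class of Theorem~\ref{thm:size}(c). All results concern exact arithmetic.

\appendix
\section{Appendix}

The first result justifies \eqref{key}. The other two construct the derivation used in Theorem~\ref{thm:size}.

\begin{theorem}\label{thm:fp}
The function $\ell$ is well defined near every point, and \eqref{key} holds for every square matrix $M$.
\end{theorem}

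\begin{proof}
If $x$ is not critical, then $f(x):=\int_Tx(1-tx)^{-1}dt$ is analytic near $x$ and $\e^f=\rho$. For real $x$, the value $f(x)$ is real. For other $x$, the imaginary part of the integrand has constant sign, and its integral over the whole real line is $\pm\pi$. So $|\operatorname{Im}f|<\pi$ and $f=\log\rho$. At a critical $\lambda$ the order of $\rho$ is $\sigma$, so \eqref{germ} extends analytically to $\lambda$.

For each critical eigenvalue $\lambda$ of $M$, remove from $T$ the points whose angle is within $\epsilon$ of the angle of $t=1/\lambda$. Call the result $T_\epsilon$, and put $\ell_\epsilon(x)=\int_{T_\epsilon}x(1-tx)^{-1}dt$. A function of $M$ depends linearly on finitely many derivatives at the eigenvalues. Hence $\int_{T_\epsilon}M(I-tM)^{-1}dt=\ell_\epsilon(M)$. It remains to show that, at each eigenvalue $\lambda$, the constant term of $\ell_\epsilon^{(i)}(\lambda)$ as $\epsilon\downarrow0$ is $\ell^{(i)}(\lambda)$. If $\lambda$ is not critical, this follows by bounded convergence.

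Let $\lambda$ be critical, $t_0=1/\lambda$ and $w(x)=2\arctan x-2\arctan\lambda$. For real $x$ close to $\lambda$, the value $\ell_\epsilon(x)$ is the sum of $\ln|1-tx|$ over the left end points $t$ of $T_\epsilon$, minus the same sum over the right end points. At an end point $t_\pm=\tan(\arctan t_0\pm\epsilon/2)$ we have
\[
|1-t_\pm x|=\Big|\sin\frac{w(x)\pm\epsilon}2\Big|\sqrt{(1+x^2)(1+t_\pm^2)} .
\]
Consequently
\begin{equation}\label{split}
\ln|1-t_\pm x|=\ln|w(x)\pm\epsilon|+g(x,\pm\epsilon),
\end{equation}
where $g$ is real analytic near $(\lambda,0)$ and $g(x,0)=\ln|1-t_0x|-\ln|w(x)|$.

At $x=\lambda$, the first term of \eqref{split} equals $\ln\epsilon$, and its derivatives in $x$ are polynomials in $1/\epsilon$ without constant term. So it contributes nothing to the finite part. If $t_0$ is interior to $T$, the two terms $g$ cancel in the limit. Otherwise a single term $\sigma g(x,0)$ remains. The terms from all other end points of $T_\epsilon$ converge together with their derivatives, and those around other removed interior points cancel in pairs. The total is $\ln|\rho|-\sigma\ln|w|$, which is \eqref{germ}.
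\end{proof}

Let $\cM$ be the field of convergent Puiseux series in $s$, viewed as functions of small $s>0$. It is algebraically closed, and the constants of the derivative $y\mapsto y'=dy/ds$ are $\CC$. If $y\in\cM$ is bounded, then $\e^y\in\cM$. Write $[y]$ for the coefficient of $s^1$ in $y$. A \emph{derivation} is a $\CC$-linear map $\cD:\cM\to\cM$ obeying the product rule. No continuity is required.

Derivations correspond to $\cM$-linear functionals on the space of K\"ahler differentials of $\cM$ over $\CC$. We use the following fact \cite[Proposition 4]{ros}. \emph{Let $K\subset L$ be fields of characteristic zero, let $b_1,\dots,b_p\in K$ be linearly independent over $\QQ$, and let $u_1,\dots,u_p,v\in L$ with all $u_l\ne0$. If $\sum_lb_l\,du_l/u_l+dv=0$ as a K\"ahler differential of $L$ over $K$, then $u_1,\dots,u_p,v$ are algebraic over $K$.}

\begin{theorem}\label{thm:der}
Let $\varphi:\CC\to\CC$ be $\QQ$-linear, and let $\mathcal Y$ be a finite set of bounded elements of $\cM$. There is a derivation $\cD$ with $\cD s=0$ and
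\begin{equation}\label{twist}
\cD\e^y=\e^y\big(\cD y-\varphi([y])\big)\qquad\text{for all }y\in\mathcal Y .
\end{equation}
\end{theorem}

\begin{proof}
For any derivation, $\e^{-y}\cD\e^y-\cD y+\varphi([y])$ is additive in $y$, hence $\QQ$-linear, and it vanishes on $\CC$. So we may assume that the elements $y_i$ of $\mathcal Y$ are $\QQ$-linearly independent modulo $\CC$. Put $\eta_i=\e^{-y_i}d(\e^{y_i})-dy_i$. It suffices to show that $ds$ and the $\eta_i$ are linearly independent over $\cM$, since a functional can then take any prescribed values on them. We follow the argument of Ax \cite{ax}.

The functional belonging to $y\mapsto y'$ sends $ds$ to $1$ and each $\eta_i$ to $0$. So $ds$ does not occur in any relation. Suppose that $\sum_ia_i\eta_i=0$ is a nontrivial relation with the fewest terms, scaled so that one coefficient is $1$. The Lie derivative $a\,db\mapsto a'\,db+a\,d(b')$ sends $\eta_i$ to $d(y_i')-d(y_i')=0$. Applying it gives the shorter relation $\sum_ia_i'\eta_i=0$. Hence all $a_i$ lie in $\CC$.

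Write $a_i=\sum_ln_{il}b_l$ with integers $n_{il}$ and $\QQ$-linearly independent $b_l\in\CC$, and put $u_l=\exp\sum_in_{il}y_i$. Then $\sum_lb_l\,du_l/u_l-d(\sum_ia_iy_i)=0$. By the quoted fact each $u_l$ is constant, and therefore so is $\sum_in_{il}y_i$. Thus all $n_{il}$ vanish, which is a contradiction.
\end{proof}

\begin{theorem}\label{thm:growth}
Consider a finite list of functions holomorphic at $s=0$. Suppose it is obtained from polynomials in $s$ by steps (i) and (ii) of Definition~\ref{def}, with size $N$ and base point $s=0$. Let $\varphi$ and $\mathcal Y$ be as in Theorem~\ref{thm:der}. Then the derivation of that theorem can be chosen so that $\cD v=O(s^{1-N})$ for every member $v$ of the list.
\end{theorem}

\begin{proof}
Each step (ii) involves two holomorphic matrices related by $X=\e^Y$. One of them is known and the other is appended. The eigenvalues of $Y$ are bounded elements of $\cM$. Add them to $\mathcal Y$ for all such steps, and take $\cD$ from Theorem~\ref{thm:der}. We argue by induction along the list. Polynomials in $s$ are sent to $0$. In a step (i), we have $\cD w=-F_w^{-1}F_v\,\cD v$, and $F_w^{-1}F_v$ is bounded.

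Consider a step (ii). Let $y_i$ be the distinct eigenvalues of $Y$ in $\cM$, let $\Pi_i$ be their spectral projectors, and put $\varphi_i=\varphi([y_i])$. We claim that
\begin{equation}\label{chain}
\cD X=L_{\exp}(Y,\cD Y)-X\Phi,\qquad\text{where }\Phi:=\sum_i\varphi_i\Pi_i .
\end{equation}
Choose a polynomial $f$ over $\cM$ with $f^{(l)}(y_i)=\e^{y_i}$ for all $i$ and all $l<2N$. Then $X=f(Y)$. Also $L_f(Y,Q)=L_{\exp}(Y,Q)$ for every $Q$, because these are the upper right blocks of $f$ and $\exp$ at $\left[\begin{smallmatrix}Y&Q\\0&Y\end{smallmatrix}\right]$. Let $\tilde f$ be obtained by applying $\cD$ to the coefficients of $f$. The product rule gives $\cD X=L_f(Y,\cD Y)+\tilde f(Y)$. For $l<N$, apply $\cD$ to $f^{(l)}(y_i)=\e^{y_i}$ and use \eqref{twist}:
\[
\tilde f^{(l)}(y_i)+\e^{y_i}\cD y_i=\e^{y_i}(\cD y_i-\varphi_i).
\]
So $\tilde f^{(l)}(y_i)=-\varphi_i\e^{y_i}$, which means $\tilde f(Y)=-X\Phi$. This proves \eqref{chain}.

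Next we show that $\Phi=O(s^{1-N})$. For fixed small $s$, we have $\Phi=\chi(Y)$, where $\chi$ equals the constant $\varphi_i$ near $y_i(s)$. If $\varphi_i\ne\varphi_l$, then $[y_i]\ne[y_l]$, and so $|y_i-y_l|\ge cs$ for some constant $c>0$.

It follows by induction that a divided difference of $\chi$ at $p$ eigenvalues, repetitions allowed, is $O(s^{1-p})$. This is clear for $p=1$. For $p\ge2$, it is zero if $\chi$ has the same value at all the nodes. Otherwise choose two nodes with different values. The recursion for divided differences with respect to these two nodes divides by a number of modulus at least $cs$. Since $Y$ and its eigenvalues are bounded, the Newton form of the interpolating polynomial gives $\Phi=O(s^{1-N})$.

For an exponential step, the bound on $\cD X$ now follows from \eqref{chain}, as $X$ and $L_{\exp}(Y,\cdot)$ are bounded. For a logarithmic step, differentiating $\exp\circ\log=\mathrm{id}$ shows that $L_{\exp}(Y,\cdot)$ has the bounded inverse $L_{\log}(X,\cdot)$. Hence $\cD Y=L_{\log}(X,\cD X+X\Phi)=O(s^{1-N})$.
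\end{proof}

\begin{thebibliography}{99}
\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93 (1971), 252--268.
\bibitem{bks} P. Benner, P. K\"urschner and J. Saak. Frequency-limited balanced truncation with low-rank approximations. \emph{SIAM J. Sci. Comput.} 38 (2016), A471--A499.
\bibitem{decell} H. P. Decell. An application of the Cayley--Hamilton theorem to generalized matrix inversion. \emph{SIAM Rev.} 7 (1965), 526--528.
\bibitem{gaw} W. Gawronski and J.-N. Juang. Model reduction in limited time and frequency intervals. \emph{Int. J. Systems Sci.} 21 (1990), 349--376.
\bibitem{higham} N. J. Higham. \emph{Functions of Matrices: Theory and Computation}. SIAM, 2008.
\bibitem{jkls} G. Jones, J. Kirby, O. Le Gal and T. Servi. On local definability of holomorphic functions. \emph{Q. J. Math.} 70 (2019).
\bibitem{kar} N. P. Karampetakis. Computation of the generalized inverse of a polynomial matrix and applications. \emph{Linear Algebra Appl.} 252 (1997), 35--60.
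\bibitem{ms} G. Meinsma and H. S. Shekhawat. Frequency-truncated system norms. \emph{Automatica} 47 (2011).
\bibitem{peter} D. Petersson and J. L\"ofberg. Model reduction using a frequency-limited $H_2$-cost. arXiv:1212.1603, 2012.
\bibitem{ros} M. Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65 (1976), 485--492.
\bibitem{shek} H. S. Shekhawat. Frequency truncated discrete-time system norm. arXiv:1901.09239, 2019.
\bibitem{tsat} M. K. Tsatsanis and G. B. Giannakis. Principal component filter banks for optimal multiresolution analysis. \emph{IEEE Trans. Signal Process.} 43 (1995).
\bibitem{vl} C. F. Van Loan. Computing integrals involving the matrix exponential. \emph{IEEE Trans. Automat. Control} 23 (1978), 395--404.
\bibitem{vui} P. Vuillemin, C. Poussot-Vassal and D. Alazard. A spectral expression for the frequency-limited $H_2$-norm. arXiv:1211.1858, 2012.
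\end{thebibliography}

\end{document}
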